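# Opinion Dynamics and Social Power Evolution: Oligarchy and Autocracy in a Gossip Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly connected network, the DeGroot–Friedkin (DF) model and its single-timescale variant predict the same distribution of social power, and autocracy emerges only on a star. This paper shows that both conclusions fail when the same rules are applied to random one-way conversations held one at a time, although the DF equations still give the expected update. Let $n$ be the size of the group and $T$ the number of conversations between self-appraisals. First, on every strongly connected network and for every $T$, one individual almost surely acquires all power in the limit. We then study a group that starts from equal power, up to the first time that someone holds a majority. For $T=1$, on every connected symmetric vertex-transitive network, most of this period is spent under an elite of order $\sqrt n$, with absolute constants. On symmetric expanders, and on complete digraphs with comparable weights, the elite has order $\max\{1,n/\sqrt{n+T}\}$ after an initial transient. In the latter class, the period lasts for a number of issues at least exponential in the size of the elite.

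## I. Introduction

*Problem description and motivation.* Reflected appraisal is the process by which people who have been influential become less open to influence. A main reason for modeling it is to explain why power in groups concentrates [4], [5], a tendency that Michels called the iron law of oligarchy [6]. The DF model [2] gives a structural explanation. For $n\ge3$, on a strongly connected network and from a non-autocratic state, power converges to a vector determined by eigenvector centrality. Equal centralities give democracy, and only a star gives autocracy.

Jia, Friedkin and Bullo [1] asked how robust this prediction is. They found the same limit when self-weights are revised after each round of discussion instead of after consensus. In both models, however, a round consists of everyone listening to all of her neighbors at once. Once appraisal runs on the timescale of the discussion, it is natural to resolve the discussion into single conversations. We show that doing so changes the theory. Power concentrates without any structural advantage, and the timescale determines how many people hold it.

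*Literature review.* Appraisal after finitely many rounds was proposed by Xu, Liu and Başar [3]. Later work treats continuous time [7], time-varying networks [8], [9], stubborn individuals [11], [12], and other responses of self-weight to power [13]. The closest stochastic study is by Chen, Duan, Friedkin and Bullo [10]. They consider switching, noisy and random influence networks, and give conditions under which power approaches the DF equilibrium or a neighborhood of it. Our opinion update is the asymmetric gossip rule [14], with weights set by reflected appraisal. We know of no earlier analysis of this combination.

The proofs use the duality between coalescing random walks and the voter model [15]. Sharp density estimates for such walks are in [16]; we prove directly the simpler estimates that we need. The use of a Green function to control two walks with adversarial speeds goes back to Coppersmith, Tetali and Winkler [17]. Our power dynamics resemble aggregation models with chipping [18], [19]. In particular, inequality (9) below is analogous to the dimension-independent moment relation of Rajesh and Majumdar [18]. An elite of size $\sqrt n$ is familiar as an empirical rule from Price [20].

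*Statement of contributions.* Section II defines the gossip DF model for every timescale $T\in\{1,2,\dots,\infty\}$.

Theorem III.1 proves almost sure convergence to autocracy for every irreducible network, timescale and initial condition.

Theorem IV.1 treats $T=1$ on symmetric vertex-transitive networks, where the DF models predict exact democracy. Starting from democracy and averaging until the first majority, coalitions much smaller than $\sqrt n$ hold almost no power, while the strongest coalition much larger than $\sqrt n$ holds almost all of it. The theorem also covers a class of monotone appraisal responses.

Theorem V.1 determines the dependence on $T$, again from democracy and before the first majority. It holds on symmetric expanders and on complete digraphs with comparable weights, without any transitivity assumption.

Section VI discusses limitations. The proofs are in the Appendices.

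## II. The gossip DF model

Let $\Delta_n$ be the probability simplex, with vertices $e_1,\dots,e_n$. Write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $\|\cdot\|$ for the Euclidean norm. The notation $\mathbb E[Z;\mathcal B]$ means $\mathbb E[Z1_{\mathcal B}]$.

Throughout, the relative interaction matrix $C\in\mathbb R^{n\times n}$, $n\ge2$, is row-stochastic and irreducible, with zero diagonal. Its centrality vector $c\in\Delta_n$ satisfies $C^\top c=c$, and $L=I-C$. For self-weights $x$, the influence matrix of [1], [2] is
$$W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))C .$$
Opinions evolve by $y\leftarrow Wy$ and perceived powers by $p\leftarrow W^\top p$.

A *conversation* is a pair $(i,j)$ in which the listener $i$ is uniformly distributed and the speaker $j$ is chosen with probability $c_{ij}$. Successive conversations are independent. The listener replaces $y_i$ by $x_iy_i+(1-x_i)y_j$, so the influence matrix is
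$$W_{ij}(x)=I-(1-x_i)e_i(e_i-e_j)^\top . \tag{1}$$
The rule for perceived power becomes
$$p\leftarrow W_{ij}(x)^\top p=p+(1-x_i)p_i(e_j-e_i). \tag{2}$$

**Definition II.1 (The gossip DF model).** Fix $T\in\{1,2,\dots,\infty\}$ and $x(0)\in\Delta_n$. Issue $s=0,1,\dots$ consists of $T$ conversations held with self-weights $x(s)$. Let $W_1,W_2,\dots$ be their matrices (1).

- If $T<\infty$, then $x(s+1)$ results from applying (2) to these conversations, starting from $p=x(s)$.
- If $T=\infty$, then $x(s+1)=\pi$, where $\lim_{t\to\infty}W_t\cdots W_1=\mathbf 1\pi^\top$. Thus $\pi_i$ is the weight of the initial opinion of $i$ in the consensus. The limit exists almost surely (Appendix A).

**Remark 1 (Relationship with the DF models).** The mean of (1) is $I+\frac1n(W(x)-I)$. For $T=1$, the expected next state is therefore $x+\frac1n(F(x)-x)$, where $F(x)=W(x)^\top x$ is the single-timescale map of [1]. For $T=\infty$, it is exactly the DF map of [2]; see (6).

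For finite $T$, the vector $x^\top W_1\cdots W_T$ has the law of $x^\top W_T\cdots W_1$. The same process thus arises if individuals appraise their actual contributions to the power-weighted mean opinion at the end of the issue.

For $1\le k\le n$, let $\mu_k(x)$ be the sum of the $k$ largest entries of $x$. The *size of the elite* is the least $k$ with $\mu_k(x)>1/2$. The time of the first majority is
$$\sigma=\min\{s:\ \max_i x_i(s)>1/2\}.$$

## III. The gossip DF model over irreducible influence networks

**Theorem III.1 (Emergence of autocracy).** Consider the gossip DF model with any irreducible $C$, any $T\in\{1,2,\dots,\infty\}$ and any $x(0)\in\Delta_n$.

(i) **(Convergence property:)** Almost surely, $x(s)\to e_{i^*}$ for a random individual $i^*$.

(ii) **(Rate:)** There is $\alpha>0$, depending only on $C$ and $T$, such that almost surely $1-x_{i^*}(s)\le\exp(-e^{\alpha s})$ for all sufficiently large $s$.

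(iii) **(Possible autocrats:)** If $x_i(0)>0$, then $\mathbb P(i^*=i)>0$.

**Remark 2 (Comparison with the DF model).** For $n\ge3$ and a non-star network, the DF models attract every non-autocratic state to an interior equilibrium. The random process whose expected update they describe converges to a vertex, and even the least central individual may win.

The cause is an asymmetry near the vertices. A typical issue multiplies the power held by the leader's rivals by a bounded factor. A suitable finite sequence of conversations squares it, up to a constant. In a large group such sequences are rare, so the next two sections describe what happens earlier.

## IV. The gossip DF model over homogeneous influence networks

Call $C$ *homogeneous* if it is symmetric and, for all $i,j$, some permutation of the nodes that preserves $C$ maps $i$ to $j$.

In this section $T=1$, and we allow a general appraisal response. The power vector $p(t)$ evolves by (2), with self-weights $x_i=r(p_i)$ reset after every conversation. Definition II.1 is the case $r(z)=z$. Here $\sigma$ is the first $t$ with $\max_ip_i(t)>1/2$. For a bounded function $f$, put
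$$\langle f\rangle=\frac1{\mathbb E\sigma}\,\mathbb E\sum_{t=0}^{\sigma-1}f(p(t)).$$
This is the long-run average of $f$ in a group that is restarted whenever someone gains a majority.

**Theorem IV.1 (Square-root law).** Let $n\ge4$, let $C$ be homogeneous, and let $p(0)=\mathbf 1/n$. Let $r:[0,1]\to[0,1]$ be continuous and nondecreasing, with $2/n\le r(1/2)\le1/2$. Let $N\in[2,n/2]$ be the unique solution of
$$N=n\,r(1/N),$$
so that $N=\sqrt n$ for $r(z)=z$. Then, for all $1\le k\le n$:

(i) **(Duration:)** $n(n-4)/16\le\mathbb E\sigma<\infty$.

(ii) **(Small coalitions:)** $\langle\mu_k\rangle\le3\sqrt{k/N}$.

(iii) **(Large coalitions:)** $\langle1-\mu_k\rangle\le15\sqrt{N/k}$.

By Markov's inequality, the elite has size at most $k$ for a fraction at most $6\sqrt{k/N}$ of the time. It has size greater than $k$ for a fraction at most $30\sqrt{N/k}$. Its size is therefore of order $N$.

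**Remark 3 (Comparison with the DF model).** On these networks the deterministic models give everyone power $1/n$ [1]–[3], so a majority coalition needs more than $n/2$ members. Under gossip with $r(z)=z$, a vanishing fraction of the group holds almost all power.

### Examples on homogeneous networks

The same bounds hold on cycles, tori of every dimension, hypercubes, complete graphs and all connected undirected Cayley graphs, however slowly they mix.

The response $r(z)=z^a$, with $a\ge1$ and $n\ge2^{a+1}$, gives $N=n^{1/(1+a)}$. The response $r(z)=\varepsilon+(1-2\varepsilon)z$, with $0\le\varepsilon\le1/4$, gives $N$ of order $\sqrt n+\varepsilon n$. A guaranteed minimum of self-confidence thus changes the order of the elite exactly when it is much larger than $n^{-1/2}$.

## V. The gossip DF model over well-connected influence networks

We return to Definition II.1 and vary the timescale. For $K\ge1$, call $C$ *$K$-well-connected* if one of the following holds:

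- **(W1)** $C$ is symmetric and the second smallest eigenvalue of $L$ is at least $1/K$.
- **(W2)** $1/(Kn)\le c_{ij}\le K/n$ for all $i\ne j$.

**Theorem V.1 (The timescale determines the size of the elite).** For every $K$ there is a constant $B$ such that the following holds for all $K$-well-connected $C$ and all $1\le k\le n$. In (i)–(iii), let $T<\infty$, $x(0)=\mathbf 1/n$ and
$$N=\max\Big\{1,\frac n{\sqrt{n+T}}\Big\}.$$

(i) **(Small coalitions:)** For all $s\ge0$,
$$\mathbb E[\mu_k(x(s));\,s<\sigma]\le B\sqrt{k/N}.$$

(ii) **(Large coalitions:)** Whenever $sT\ge n^2/N$,
$$\mathbb E[1-\mu_k(x(s));\,s\le\sigma]\le B\sqrt{N/k}.$$

(iii) **(Duration:)** For all $s\ge1$, $\mathbb P(\sigma\le s)\le B(n^{-1/2}+sT/n^2)$. Under (W2), also
$$\mathbb P(\sigma\le s)\le9s\exp\big(-N/(188\sqrt K)\big).$$

(iv) **(Separated timescales:)** If $T=\infty$, then $\mathbb E[1-\mu_k(x(s))]\le B/\sqrt k$ for every $x(0)\in\Delta_n$ and every $s\ge1$.

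Suppose that $K$ is fixed, $n\to\infty$ and $T=o(n^2)$. Then the elite has size of order $N$, in probability, at every issue with $n^2/N\le sT=o(n^2)$. Under (W2) this remains true for exponentially many issues in $N$.

**Remark 4 (Comparison with the DF model).** The main conclusion of [1] for irreducible networks is that fast and slow appraisal lead to the same distribution of power. Under gossip on well-connected networks, slower appraisal produces a smaller elite.

### Examples on well-connected networks

Random $d$-regular graphs with fixed $d\ge3$ satisfy (W1) with high probability, for a $K$ depending only on $d$. Write $T=\tau n$, so that each individual listens $\tau$ times per issue on average. The elite has order $\sqrt n$ for $\tau\le1$ and order $\sqrt{n/\tau}$ for $1\le\tau\ll n$. If appraisal waits for consensus, its size is bounded in probability after a single issue.

## VI. Conclusion

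Reflected appraisal with random one-way conversations concentrates power even when the network favors no one. Every irreducible network tends to autocracy. Homogeneous networks with $T=1$, and well-connected networks with $T=o(n^2)$, first pass from democracy through an oligarchy whose size we have determined up to constants.

These results concern the size of the elite and not its membership, which changes as its members listen to others. Theorem III.1 uses the DF assumption that self-weight vanishes with power. We have not proved the square-root law on arbitrary doubly-stochastic networks, or the exponential lifetime on sparse networks. Stubborn individuals also remain to be studied.

## Appendix A: Preliminaries

*The token.* Place a token $X$ at a node drawn from the initial $p$. When its node $i$ listens to $j$, an independent coin moves it to $j$ with probability $1-x_i$. Otherwise we say that it *holds*. Self-weights do not depend on these coins. By (2), the law of $X$ given the conversations is the current $p$. Hence, for a set $S$ determined by the conversations,
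$$1-\mu_k(p)\le\mathbb P(X\notin S\mid\text{conversations})+1_{\{|S|>k\}}. \tag{3}$$

*Coalescing walkers.* Start one walker at each node. In conversation $(i,j)$, all walkers at $i$ move to $j$. Let $\xi_\ell$ be the occupied set after $\ell$ conversations. A token that has not held during them lies in $\xi_\ell$.

The *voter process* $S_t$ is the set-valued chain in which conversation $(i,j)$ makes $i$ a member exactly when $j$ is one. Reading the conversations backwards shows that the set of starting nodes whose walkers end at $o$ has the law of $S_\ell$, with $S_0=\{o\}$. Let $\eta$ be the indicator vector of $S_t$. If $C$ is symmetric, then $|S_t|$ moves up or down by one, each with probability $\eta^\top L\eta/n$. It is therefore a martingale.

*Sweeps.* For each node $o$, fix a spanning tree of the digraph of $C$ directed towards $o$. A *sweep to $o$* consists of the $n-1$ conversations $(i,\text{parent of }i)$, in order of decreasing depth. The value $p_o$ cannot decrease during a sweep. If all self-weights other than that of $o$ stay at most $z$, the token reaches $o$ from any node with probability at least $(1-z)^{n-1}$. A sweep then multiplies $1-p_o$ by at most
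$$1-(1-z)^{n-1}\le nz. \tag{4}$$

*The case $T=\infty$.* Let $o$ have the largest self-weight, so that all others are at most $1/2$. A sweep to $o$ in reverse order contributes to $W_t\cdots W_1$ a stochastic factor whose $o$th column has all entries at least $2^{1-n}$. This factor multiplies $\max_iy_i-\min_iy_i$ by at most $1-2^{1-n}$. Almost surely it occurs infinitely often, and the intervals $[\min_i y_i,\max_i y_i]$ are nested. So $\pi$ exists.

For every $\ell$,
$$\pi=W_1^\top\cdots W_\ell^\top\tilde\pi, \tag{5}$$
where $\tilde\pi$ is a copy of $\pi$ independent of $W_1,\dots,W_\ell$. Thus $\pi$ arises from $\tilde\pi$ by applying (2) to conversations $\ell,\dots,1$. Taking means gives $W(x)^\top\bar\pi=\bar\pi$ for $\bar\pi=\mathbb E\pi$. The vector $((1-x_i)\bar\pi_i)_i$ is then fixed by $C^\top$, so
$$(1-x_i)\bar\pi_i=a\,c_i\quad\text{for all }i,\text{ with some }a\in[0,1]. \tag{6}$$

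*Quadratic forms.* Let $\Phi$ be symmetric with constant diagonal, and put $f_i=(1-x_i)p_i$. Conversation $(i,j)$ changes $p^\top\Phi p$ by
$$2f_i\big((\Phi p)_j-(\Phi p)_i\big)+2f_i^2(\Phi_{ii}-\Phi_{ij}).$$
Averaging, and using $p_i-f_i=x_ip_i$, we obtain
$$n\,\mathbb E[\Delta(p^\top\Phi p)]=-2\sum_{i\ne j}(1-x_i)p_ip_j(L\Phi)_{ij}-2\sum_ix_i(1-x_i)p_i^2(L\Phi)_{ii}. \tag{7}$$

Finally, for symmetric $C$, let $G$ be the pseudoinverse of $L$. Then $LG=I-J/n$. Also $G\succeq\frac12(I-J/n)$, because the eigenvalues of $L$ lie in $[0,2]$.

## Appendix B: Proof of Theorem III.1

A *block* means $n$ issues if $T<\infty$, and one issue if $T=\infty$. Fix $o$, and let $z$ and $z'$ be the values of $1-x_o$ before and after a block. We claim that there are $A<\infty$ and $q\in(0,1)$, depending only on $C$ and $T$, such that from every state with $z\le1/2$,
$$\mathbb Ez'\le Az,\qquad\mathbb P(z'\le Az^2)\ge q. \tag{8}$$

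Suppose $T<\infty$. One conversation raises $1-p_o$ by at most $1-x_o$. Each issue therefore multiplies $1-x_o$ by at most $1+T$, which gives the first bound. With a fixed positive probability, the conversations of the block form an initial segment of a sequence of repeated sweeps to $o$. On this event $p_o$ never decreases, so all other self-weights stay at most $z$. At least one sweep is completed, and (4) gives $z'\le nz^2$.

Suppose $T=\infty$. By (6), $a\le z/c_o$ and $\bar\pi_i\le2ac_i$ for $i\ne o$. Hence $\mathbb Ez'\le2z/c_o$. Use (5) with $\ell=n-1$. With probability at least $1/2$ we have $1-\tilde\pi_o\le4z/c_o$. Independently, conversations $\ell,\dots,1$ form a sweep to $o$ with a fixed positive probability. On both events, $z'\le4nz^2/c_o$. This proves (8).

Let $V(z)=1/\log(e/z)$, with $V(0)=0$. This function is increasing and at most $1$ on $[0,1]$. Markov's inequality gives $\mathbb P(z'>z^{1-q/4})\le Az^{q/4}$. For small $z$, therefore,
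$$\mathbb EV(z')\le qV(Az^2)+(1-q)V(z^{1-q/4})+Az^{q/4}.$$
As $z\to0$, the right side divided by $V(z)$ tends to
$$\frac q2+\frac{1-q}{1-q/4}\le1-\frac q4 .$$
So there are $\delta\in(0,1/2]$ and $\rho\in(0,1)$ with $\mathbb EV(z')\le\rho V(z)$ whenever $z\le\delta$.

Choose $\delta'>0$ with $V(\delta')=V(\delta)/2$. Let $z_m$ be the value after $m$ blocks, suppose $z_0\le\delta'$, and let $\nu$ be the first $m$ with $z_m>\delta$. Then $\rho^{-(m\wedge\nu)}V(z_{m\wedge\nu})$ is a nonnegative supermartingale. It follows that $\mathbb P(\nu<\infty)\le1/2$, and that $\sup_m\rho^{-m}V(z_m)<\infty$ almost surely on $\{\nu=\infty\}$. For finite $T$, the value $1-x_o$ grows by at most a bounded factor within a block. On $\{\nu=\infty\}$ we thus obtain $x(s)\to e_o$ at the rate in (ii), for any $\alpha<n^{-1}\log(1/\rho)$.

It remains to reach $\{z\le\delta'\}$. From any state choose $o$ with $x_o\ge1/n$. By (4), each of a succession of sweeps to $o$ multiplies $1-p_o$ by at most $1-n^{1-n}$. A fixed number of sweeps therefore brings $z$ below $\delta'$. For finite $T$, continue sweeping to the end of a block. For $T=\infty$, place the sweeps in (5). The probability of these conversations is bounded below uniformly in the state.

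An attempt to reach $\{z\le\delta'\}$ and then remain in $\{z\le\delta\}$ thus succeeds with probability bounded away from zero. A failed attempt ends at a finite stopping time. By the strong Markov property some attempt succeeds, which proves (i) and (ii). If $x_i(0)>0$, the same construction with $o=i$ succeeds with positive probability, which proves (iii). ∎

## Appendix C: Proof of Theorem IV.1

The function $u-nr(1/u)$ is continuous and strictly increasing. It is nonpositive at $u=2$ and nonnegative at $u=n/2$, so $N$ is well defined.

Before $\sigma$, all self-weights are at most $1/2$. By (4), a fixed number of sweeps produces a majority from any state. Hence $\mathbb E\sigma<\infty$.

Let the conversations occur at the times of an independent Poisson process of rate $n$, so that $(i,j)$ has rate $c_{ij}$. Let $\zeta$ be the time of the first majority. Then
$$\mathbb E\zeta=\mathbb E\sigma/n,\qquad\langle f\rangle=\frac1{\mathbb E\zeta}\,\mathbb E\int_0^\zeta f(p(t))\,dt .$$

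*Step 1: a balance inequality.* By homogeneity, $G$ has constant diagonal. By (7), the drift of $p^\top Gp$ is
$$\frac2n\Big(\sum_{i\ne j}f_ip_j+\sum_ix_if_ip_i\Big)-2\sum_ix_i(1-x_i)p_i^2 .$$
The bracket is at most $\sum_if_i\le1$. Before $\zeta$, the drift is therefore at most $2/n-D(p)$, where $D(p)=\sum_ir(p_i)p_i^2$. Since $Gp(0)=0$, Dynkin's formula gives
$$\mathbb E[p(\zeta)^\top Gp(\zeta)]+\mathbb E\int_0^\zeta D(p(t))\,dt\le\frac2n\,\mathbb E\zeta. \tag{9}$$
The first term is at least $\frac12(\frac14-\frac1n)\ge0$. This proves (i), and shows that $\langle D\rangle\le2/n$.

For $z\ge1/N$ we have $r(z)\ge N/n$, so the entries of $p$ exceeding $z$ sum to at most $nD(p)/(Nz)$. Hence $\langle\mu_k\rangle\le kz+2/(Nz)$. For $k\le N$, the choice $z=(kN)^{-1/2}$ proves (ii). For $k>N$, (ii) is trivial.

Given the current $p$, the token holds at rate $H(p)=\sum_ir(p_i)p_i$. Splitting this sum at $p_i=1/N$ gives $H\le N/n+ND$. Thus
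$$\langle H\rangle\le3N/n. \tag{10}$$

*Step 2: a time unit adapted to the network.* To prove (iii), we may assume that $\theta:=\sqrt{N/k}<1/15$. Put $\kappa=n/\sqrt{Nk}=\theta n/N$, so that $1<\kappa\le n/8$.

For $\lambda>0$, the matrix $G_\lambda=(\lambda I+L)^{-1}$ is positive definite, has nonnegative entries, and has a constant diagonal $g_\lambda$. The quantity $\lambda g_\lambda=\frac\lambda n\operatorname{tr}G_\lambda$ increases continuously from $1/n$ to $1$. Choose $\lambda$ with $\lambda g_\lambda=1/\kappa$.

The symmetric matrix $\Psi=J-G_\lambda/g_\lambda$ has entries in $[0,1]$ and zero diagonal, and
$$-L\Psi=\lambda(\kappa I-J+\Psi). \tag{11}$$
Since $G\succeq G_\lambda-J/(n\lambda)$,
$$p(\zeta)^\top Gp(\zeta)\ge\frac{g_\lambda}4-\frac1{n\lambda}\ge\frac1{8\lambda\kappa}.$$
Together with (9), this gives
$$\frac1{\lambda\,\mathbb E\zeta}\le\frac{16\kappa}n. \tag{12}$$

*Step 3: walkers form large clusters.* Let $m=\lfloor n/k\rfloor$, so that $1\le m\le\theta\kappa\le\kappa/4$. Let $\phi(t)$ be the probability that the node occupied by a given walker at time $t$ carries at most $m$ walkers. By homogeneity, $\phi$ does not depend on the walker. Summing over walkers and using duality gives $\phi(t)=\mathbb E[|S_t|;|S_t|\le m]$, with $|S_0|=1$. We claim that
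$$\int_0^\infty\phi(t)\,dt\le\frac{4m}{\lambda\kappa}. \tag{13}$$

The voter process changes one coordinate at a time, and $\Psi$ has zero diagonal. By (11), the drift of $\eta^\top\Psi\eta$ is therefore
$$-2\eta^\top L\Psi\eta\ge2\lambda|S|(\kappa-|S|)\ge\lambda\kappa|S|\qquad\text{when }|S|\le2m .$$
Consider a run that starts at size $u\le m$ and ends at size $0$ or $2m$. As $|S|$ is a martingale, it ends at $2m$ with probability $u/(2m)$. Since $0\le\eta^\top\Psi\eta\le|S|^2$, the expected integral of $|S|$ over the run is at most $2mu/(\lambda\kappa)$.

The times with $1\le|S|\le m$ are covered by the initial run, with $u=1$, and by the runs that start on returning from $2m$ to $m$. The expected number of the latter is at most $\frac1{2m}(1+\frac12+\frac14+\cdots)=\frac1m$. Adding the contributions proves (13).

*Step 4: the token stays with its walker.* Fix $s\ge0$, start coalescing walkers at time $s$, and let $Y^s$ be the walker starting at $X_s$. We compute the drift of $\Psi_{XY}$, with $Y=Y^s$, from (11).

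- If $X\ne Y$, they cannot move in the same conversation. The drift is $-(2-x_X)\lambda(1-\Psi_{XY})\le-\lambda(1-\Psi_{XY})$.
- If $X=Y$, they separate only when the token holds. The drift is $x_X\lambda(\kappa-1)$.

In both cases the drift of $e^{-\lambda(t-s)}\Psi_{XY}$ is at most
$$\lambda e^{-\lambda(t-s)}\big(\kappa x_X-1_{\{X\ne Y\}}\big).$$
This process is nonnegative and starts at zero. Stop it at $\max\{s,\zeta\}$, and average $x_X$ over the token given the conversations. We obtain
$$\int_s^\infty\lambda e^{-\lambda(t-s)}\,\mathbb P(X_t\ne Y^s_t,\ t<\zeta)\,dt\le\kappa\int_s^\infty\lambda e^{-\lambda(t-s)}\,\mathbb E[H(p(t));t<\zeta]\,dt. \tag{14}$$

*Step 5: conclusion.* Fewer than $k$ nodes carry more than $m$ walkers. The conversations after time $s$ are independent of $X_s$ and of the event $\{s<\zeta\}$. So (3) gives, for $s\le t$,
$$\mathbb E[1-\mu_k(p(t));t<\zeta]\le\mathbb P(X_t\ne Y_t^s,\ t<\zeta)+\mathbb P(s<\zeta)\,\phi(t-s).$$
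Multiply by $\lambda e^{-\lambda(t-s)}$ and integrate over $0\le s\le t<\infty$. On the left, the integral over $s$ produces the weight $1-e^{-\lambda t}$. The left side is thus at least $\langle1-\mu_k\rangle\,\mathbb E\zeta-1/\lambda$. By (13) and (14), the right side is at most $(\kappa\langle H\rangle+4m/\kappa)\,\mathbb E\zeta$. Now (10), (12) and $N\ge2$ yield
$$\langle1-\mu_k\rangle\le\frac{3\kappa N}n+\frac{4m}\kappa+\frac{16\kappa}n\le3\theta+4\theta+8\theta=15\theta. \qquad∎$$

## Appendix D: Proof of Theorem V.1

**Lemma D.1 (Three estimates).** For every $K$ there is $A\ge1$ such that each $K$-well-connected $C$ has the following properties.

(a) There is a function $\mathcal E:\Delta_n\to[0,1]$ with $\|p\|^2\le\mathcal E(p)\le A(\|p\|^2+n^{-1/2})$ such that, if all self-weights are at most $1/2$, one conversation satisfies
$$\mathbb E[\Delta\mathcal E]\le\frac A{n^2}-\frac1{An}\sum_ix_ip_i^2 .$$

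(b) Suppose that the self-weights are fixed at $x\in\Delta_n$, with $\max_ix_i\le1/2$, and that $p(0)=x$. After $t$ conversations,
$$\mathbb E[x^\top p(t)]\le A\Big[\Big(1-\frac1{An}\Big)^t\|x\|^2+\frac1n\Big].$$

(c) $\mathbb E|\xi_\ell|\le A(1+n^2/\ell)$ for all $\ell\ge1$.

*Proof under (W2).* For (a), take $\mathcal E=\|p\|^2$ and apply (7) with $\Phi=I$.

For (b), iterate the inequality $\mathbb Ep_i(t+1)\le(1-\frac1{2n})\mathbb Ep_i(t)+K/n^2$.

For (c), when $m$ nodes are occupied, a conversation merges two of them with probability at least $m(m-1)/(Kn^2)$. By Jensen's inequality, $u_\ell=\mathbb E|\xi_\ell|-1$ satisfies $u_{\ell+1}\le u_\ell-u_\ell^2/(Kn^2)$. Hence $u_\ell\le Kn^2/\ell$.

*Proof of (a) under (W1).* We have $G_{ij}=\int_0^\infty((e^{-tL})_{ij}-1/n)\,dt$, and the integrand is at least $-\min\{1/n,e^{-t/K}\}$. Thus $G_{ij}\ge-\epsilon$, where
$$\epsilon=K(1+\log n)/n\le2K/\sqrt n .$$
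If $\epsilon>1/16$, then $n$ is bounded in terms of $K$, and $\Phi=I$ again works. Assume $\epsilon\le1/16$.

Put $\Phi^0_{ij}=\min\{1,4(G_{ij}+\epsilon)\}$. Its diagonal entries equal $1$, since $G_{ii}\ge1/4$. For $i\ne j$ we have $(CG)_{ij}=G_{ij}+1/n$, and so $(C\Phi^0)_{ij}\le\Phi^0_{ij}+4/n$. Define $\Phi^{m+1}$ to have unit diagonal and off-diagonal entries
$$\Phi^{m+1}_{ij}=\max\Big\{0,\ \max_{1/3\le\vartheta\le2/3}\big[\vartheta(C\Phi^m)_{ij}+(1-\vartheta)(C\Phi^m)_{ji}\big]-\frac4n\Big\}.$$
This recursion is continuous, monotone and preserves symmetry, and $\Phi^1\le\Phi^0$ entrywise. The iterates therefore decrease to a symmetric fixed point $\Phi$ with $0\le\Phi\le\Phi^0$. Set $\mathcal E=p^\top\Phi p$. Then
$$\|p\|^2\le\mathcal E\le\min\{1,\ 4K\|p\|^2+4\epsilon\}.$$

Pair the terms $(i,j)$ and $(j,i)$ in (7), and use the fixed-point equation with $\vartheta=(1-x_i)/(2-x_i-x_j)\in[1/3,2/3]$. This shows that the off-diagonal part of the right side of (7) is at most $8/n$. It remains to bound $d=(L\Phi)_{jj}$ from below, for each $j$.

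Let $v_i=1-\Phi_{ij}$, so that $v_j=0$ and $(Cv)_j=d$. For $i\ne j$, the fixed-point equation and $(C\Phi)_{ji}\le1$ give $v_i\ge\frac13(Cv)_i$. Hence $Cv\le3v+d\mathbf 1$, and by induction
$$C^mv\le3^mv+\tfrac12(3^m-1)d\,\mathbf 1 .$$
Expanding $e^{-tL}=e^{-t}e^{tC}$ gives $(e^{-tL}v)_j\le e^{2t}d$.

On the other hand, $v_i\ge1-4\epsilon-4G_{ij}$. For $t=K\log(16K)$ this gives
$$(e^{-tL}v)_j\ge1-4\epsilon-4Ke^{-t/K}\ge1/2 .$$
So $d\ge\frac12(16K)^{-2K}$, and (a) follows from (7).

*Proof of (b) under (W1).* Let $U=I-\operatorname{diag}(x)$ and $M=U^{1/2}LU^{1/2}$. By (2),
$$\mathbb E[x^\top p(t)]=x^\top U^{-1/2}(I-M/n)^tU^{1/2}x .$$
The kernel of $M$ is spanned by $U^{-1/2}\mathbf 1$ and contributes $x^\top U^{-1}\mathbf 1/(\mathbf 1^\top U^{-1}\mathbf 1)\le2/n$. The matrix $M$ has the same eigenvalues as $L^{1/2}UL^{1/2}$, which lies between $L/2$ and $L$. Its nonzero eigenvalues are therefore in $[1/(2K),2]$, and they contribute at most $\sqrt2\,(1-\frac1{2Kn})^t\|x\|^2$.

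*Proof of (c) under (W1).* When $|S_t|=m\le n/2$, the voter process steps up and down, each with probability at least $m/(2Kn)$. For $0<u\le1$ it follows that
$$\mathbb E[e^{-u|S_{t+1}|}\mid S_t]\ge e^{-um}\Big(1+\frac{mu^2}{2Kn}\Big)\ge\exp\Big(-m\Big(u-\frac{u^2}{4Kn}\Big)\Big).$$
Let $u_0=1$ and $u_{t+1}=u_t-u_t^2/(4Kn)$, so that $u_\ell\le4Kn/\ell$. The process $1-\exp(-u_{\ell-t}|S_t|)$, set to zero once $|S|$ has exceeded $n/2$, is a supermartingale for $0\le t\le\ell$. From a singleton, it starts at a value at most $u_\ell$, and $|S|$ ever exceeds $n/2$ with probability at most $2/n$. By duality,
$$\mathbb P(o\in\xi_\ell)=\mathbb P(S_\ell\ne\emptyset)\le2/n+2u_\ell .$$
Summing over $o$ proves (c). ∎

*Proof of (i).* We show that for all $s$,
$$\mathbb E[\|x(s)\|^2;s<\sigma]\le q:=2A^2/N. \tag{15}$$
Since $\mu_k(x)\le\sqrt k\,\|x\|$, this implies (i). We may assume $q<1$, so that $N=n/\sqrt{n+T}$. Put $\omega=T/(n+T)$. Then
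$$T/n^2=\omega/N^2,\qquad1-(1-1/n)^T\ge\omega. \tag{16}$$

Consider an issue that starts from a state $x$ without a majority and ends at $x'$. Until $i$ first listens we have $p_i\ge x_i$, so $\mathbb Ep_i(t)^2\ge(1-1/n)^tx_i^2$. Summing Lemma D.1(a) over the issue gives
$$\mathbb E\,\mathcal E(x')\le\mathcal E(x)+\frac{A\omega}{N^2}-\frac\omega A\sum_ix_i^3 .$$
By the Cauchy–Schwarz inequality and $N^2\le n$,
$$\sum_ix_i^3\ge\|x\|^4\ge\frac{\mathcal E(x)^2}{2A^2}-\frac1{N^2}.$$
By Jensen's inequality, $a_s=\mathbb E[\mathcal E(x(s));s<\sigma]$ therefore satisfies
$$a_{s+1}\le a_s+\omega\Big(\frac{2A}{N^2}-\frac{a_s^2}{2A^3}\Big).$$
The right side is increasing in $a_s\in[0,1]$ and has $q$ as a fixed point. Also $a_0\le2A/\sqrt n\le q$. Induction gives $a_s\le q$, which proves (15).

*Proof of (ii).* Consider any issue $s'$ and any $0\le t<T$. By Lemma D.1(b) and (15), the probability that $s'<\sigma$ and the token holds in conversation $t+1$ of that issue is at most
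$$h_t=\frac An\Big[\Big(1-\frac1{An}\Big)^tq+\frac1n\Big].$$
This sequence is nonincreasing in $t$. Its average over an issue is at most
$$\frac{2A^2q}{n+T}+\frac A{n^2}\le\frac{5A^4N}{n^2}.$$

Let $1\le\ell\le sT$. The last $\ell$ conversations before $x(s)$ is formed consist of whole issues and a final segment of one issue. By monotonicity, the average of $h_t$ over them obeys the same bound. On $\{s\le\sigma\}$, all of them belong to issues $s'<\sigma$. Start coalescing walkers at the beginning of these $\ell$ conversations. By (3), Markov's inequality and Lemma D.1(c),
$$\mathbb E[1-\mu_k(x(s));s\le\sigma]\le\frac{5A^4N\ell}{n^2}+\frac Ak\Big(1+\frac{n^2}\ell\Big).$$
For $k\ge N$, take $\ell=\lceil n^2/\sqrt{Nk}\,\rceil$, which is at most $sT$. This proves (ii). For $k<N$ there is nothing to prove.

*Proof of (iii).* Lemma D.1(a) gives $\mathbb E\,\mathcal E(x(s\wedge\sigma))\le2A/\sqrt n+AsT/n^2$. Since $\mathcal E(x(\sigma))\ge1/4$, the first bound follows.

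Now assume (W2). We may assume $N>1$, so that (16) holds. Put
$$\beta=\frac N{47\sqrt K},\qquad\chi(z)=1-e^{-\beta z},\qquad R(p)=\sum_i\chi(p_i).$$
Because $\chi(u+v)=\chi(u)+\chi(v)-\chi(u)\chi(v)$, conversation $(i,j)$ changes $R$ by
$$\chi(f_i)\chi(x_ip_i)-\chi(f_i)\chi(p_j).$$
Consider again an issue from $x$ to $x'$, where $x$ has no majority. Let $\Gamma$ and $\Lambda$ be the sums of the first and second products over the issue, so that $R(x')-R(x)=\Gamma-\Lambda$.

Each term of $\Lambda$ lies in $[0,1]$ and has conditional mean at most $K\beta^2/n^2$. Since $e^{2z}\le1+7z$ on $[0,1]$,
$$\mathbb Ee^{2\Lambda}\le\exp(7K\beta^2T/n^2)\le e^{\omega/315}. \tag{17}$$

Suppose $R(x)\le3\beta/4$, and call $i$ *heavy* if $\beta x_i\ge1/4$. The other nodes have $\chi(x_i)\ge\frac78\beta x_i$, so the heavy nodes hold power at least $1/7$. When a heavy node first listens, it contributes to $\Gamma$ at least
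$$\chi(x_i/2)\chi(x_i^2)\ge(1-e^{-1/8})(1-e^{-x_i/4})\ge x_i/45 .$$
Let $\Gamma_0$ be the sum of $x_i/45$ over the heavy nodes that listen during the issue. Then $\Gamma_0\le\min\{\Gamma,1/45\}$, and $\mathbb E\Gamma_0\ge\omega/315$ by (16). Hence
$$\mathbb Ee^{-2\Gamma}\le1-\mathbb E\Gamma_0\le e^{-\omega/315}.$$
With (17), the Cauchy–Schwarz inequality gives $\mathbb Ee^{-R(x')}\le e^{-R(x)}$.

If instead $R(x)>3\beta/4$, then (17) alone gives $\mathbb Ee^{-R(x')}\le2e^{-3\beta/4}$. Since $R(\mathbf 1/n)\ge3\beta/4$, the two cases yield
$$\mathbb Ee^{-R(x(s\wedge\sigma))}\le(1+2s)e^{-3\beta/4}.$$
A state with a majority has $R\le1+\beta/2$. Therefore $\mathbb P(\sigma\le s)\le e(1+2s)e^{-\beta/4}\le9se^{-\beta/4}$.

*Proof of (iv).* Condition on $x=x(s-1)$, and let $o$ have the largest self-weight. Under either (W1) or (W2), all centralities are at most $K/n$. So (6) gives $(1-x_o)\bar\pi_o\le K/n$ and $\bar\pi_i\le2K/n$ for $i\ne o$.

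In (5), run the token from $\tilde\pi$ through conversations $\ell,\dots,1$. Its unconditional law is $\bar\pi$ at every step. In one step, the probability that it holds at a node other than $o$, or leaves $o$, is at most $3K/n^2$. If neither ever happens, it ends in $\xi_\ell\cup\{o\}$. By (3) and Lemma D.1(c),
$$\mathbb E[1-\mu_k(\pi)]\le\frac{3K\ell}{n^2}+\frac Ak\Big(1+\frac{n^2}\ell\Big).$$
The choice $\ell=\lceil n^2/\sqrt k\,\rceil$ completes the proof. ∎

## References

[1] P. Jia, N. E. Friedkin, and F. Bullo, "Opinion dynamics and social power evolution: A single-timescale model," arXiv:1712.02452, 2017.

[2] P. Jia, A. MirTabatabaei, N. E. Friedkin, and F. Bullo, "Opinion dynamics and the evolution of social power in influence networks," *SIAM Review*, vol. 57, 2015.

[3] Z. Xu, J. Liu, and T. Başar, "On a modified DeGroot–Friedkin model of opinion dynamics," *American Control Conference*, 2015; arXiv:1503.04179.

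[4] N. E. Friedkin, "A formal theory of reflected appraisals in the evolution of power," *Administrative Science Quarterly*, vol. 56, 2011.

[5] N. E. Friedkin, P. Jia, and F. Bullo, "A theory of the evolution of social power: Natural trajectories of interpersonal influence systems along issue sequences," *Sociological Science*, vol. 3, 2016.

[6] R. Michels, *Political Parties*, 1911.

[7] X. Chen, J. Liu, M.-A. Belabbas, Z. Xu, and T. Başar, "Distributed evaluation and convergence of self-appraisals in social networks," arXiv:1503.08175.

[8] W. Xia, J. Liu, K. H. Johansson, and T. Başar, "Convergence rate of the modified DeGroot–Friedkin model with doubly stochastic relative interaction matrices," *American Control Conference*, 2016.

[9] M. Ye, J. Liu, B. D. O. Anderson, C. Yu, and T. Başar, "Evolution of social power in social networks with dynamic topology," arXiv:1705.09756.

[10] G. Chen, X. Duan, N. E. Friedkin, and F. Bullo, "Social power dynamics over switching and stochastic influence networks," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

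[11] Y. Tian, P. Jia, A. MirTabatabaei, L. Wang, N. E. Friedkin, and F. Bullo, "Social power evolution in influence networks with stubborn individuals," arXiv:1901.08727.

[12] Y. Tian, A. Fontan, Y. Kawano, W. Zhang, K. Kashima, and K. H. Johansson, "Dynamical models for distributed social power perception in Friedkin–Johnsen influence networks," arXiv:2506.01169.

[13] Z. Askarzadeh, R. Fu, A. Halder, Y. Chen, and T. T. Georgiou, "Stability theory of stochastic models in opinion dynamics," arXiv:1706.03158.

[14] F. Fagnani and S. Zampieri, "Asymmetric randomized gossip algorithms for consensus," *IFAC World Congress*, 2008.

[15] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[16] J. Hermon, S. Li, D. Yao, and L. Zhang, "Mean field behavior during the Big Bang regime for coalescing random walks," arXiv:2105.11585.

[17] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM Journal on Discrete Mathematics*, vol. 6, 1993.

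[18] R. Rajesh and S. N. Majumdar, "Exact phase diagram of a model with aggregation and chipping," *Physical Review E*, vol. 63, 036114, 2001.

[19] D.-J. Lee, S. Kwon, and Y. Kim, "Conserved mass aggregation model with mass-dependent fragmentation," arXiv:0712.3622.

[20] D. J. de Solla Price, *Little Science, Big Science*. Columbia University Press, 1963.
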